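\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cx}{C^{F}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{A Rank--Nullity Proof That Cut Rank Counts\\ Cross-Cut Harsanyi Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting the players of a coalitional game into two groups turns its value table into a matrix. The rank $\chi$ of this matrix is the bond dimension that a tensor train needs at that cut. Katar proved that $\rank C\le\chi\le\rank C+2$, where $C$ holds the Harsanyi dividends of the coalitions that meet both groups. We prove this theorem, over every field, in one paragraph from the definition of a dividend. The map from a set function to its dividends on nonempty sets has a one-dimensional kernel, and applying it once on each side of the cut produces $C$. Both inequalities then follow together from rank--nullity, without M\"obius inversion, Kronecker products or a block decomposition. The same two steps determine the gap $\chi-\rank C$ and show that the cross-cut Harsanyi, Fourier and Banzhaf matrices have equal rank. With Schatten norms in place of ranks, they also give the two-sided entropy bounds that Katar left open.
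\end{abstract}

\section{Introduction}\label{sec:intro}

A coalitional game on $N$ players assigns a value to each of the $2^N$ coalitions. Such tables underlie Shapley-type explanations of machine learning models~\cite{lundberg}, and one way to compress them is a tensor train (TT). Each bond of a TT splits the players into two groups $L$ and $R$. The least possible dimension of the bond is the \emph{cut rank} $\chi$, the rank of the value table with rows indexed by subsets of $L$ and columns by subsets of $R$~\cite{oseledets}.

The main theorem of Katar~\cite[Theorem~1]{katar} expresses this number through the interactions of the game. If $C$ is the matrix of Harsanyi dividends of the coalitions that meet both groups, then $\rank C\le\chi\le\rank C+2$. The published proof has two stages. It first shows that $\chi$ is the rank of the matrix $D$ of all dividends, by factoring M\"obius inversion into invertible Kronecker products. It then compares $D$ with $C$, with a separate argument for each inequality.

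We go from the values to $C$ directly. We use only the dividends of nonempty sets, so our transform is not invertible. It loses one dimension, and it is applied twice. That is the whole proof.

The paper has one main contribution and two by-products.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Exact cut rank (Theorem~\ref{thm:exact}). We prove Katar's theorem for every game, cut and field. The only tool is the rank--nullity theorem, and nothing later in the paper is needed.
\item The gap and other interaction indices (Proposition~\ref{prop:gap}, Corollary~\ref{cor:equal}). Two linear systems decide whether $\chi-\rank C$ is $0$, $1$ or $2$. The cross-cut Harsanyi, Fourier and Banzhaf matrices have the same rank, whereas~\cite{katar} shows that their ranks differ by at most two.
\item R\'enyi entropies (Theorem~\ref{thm:renyi}). The cross-cut variance share and the spectrum of the cross-cut Fourier matrix fix the entropies of order $\alpha\ge1$ to within $\ln3$. This answers both questions in Problem~1 of~\cite{katar}.
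\end{enumerate}

Earlier work is described in Section~\ref{sec:related} and the definitions are in Section~\ref{sec:setup}. The proof opens Section~\ref{sec:exact}. Sections~\ref{sec:fourier} and~\ref{sec:entropy} draw the consequences, and Section~\ref{sec:discussion} compares the two proofs.

\section{Related work}\label{sec:related}

\subsection{Tensor networks for set functions}
Theorem~\ref{thm:exact} and its validity over every field are due to Katar~\cite[Theorem~1 and Remark~1]{katar}, whose proof is the only earlier one we know. Its first stage is an instance of the invariance of Schmidt rank under invertible local maps~\cite{dur}. Heidari et al.~\cite{heidari} use the same change of basis to show that the value tensor and the dividend tensor have equal TT ranks, and Kim and Lee~\cite{kim} use the Kronecker form of the M\"obius transform to compute interaction indices.

\subsection{Coefficient and evaluation dimension}
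The matrix $D$ is the coefficient matrix, in the sense of Nisan~\cite{nisan}, of the multilinear polynomial that interpolates the game. Forbes and Shpilka~\cite{forbes} show by interpolation that, over large enough fields, the rank of a coefficient matrix equals the evaluation dimension introduced by Saptharishi. This is the counterpart of $\chi=\rank D$ in algebraic complexity. Our proof does not use that identity.

\subsection{Algebraic background}
The fact that a linear map lowers rank by at most its nullity is Sylvester's rank inequality~\cite{horn}. Extracting interactions from a two-way table by taking contrasts of its rows and columns is standard in the analysis of variance. The closest precedent for Proposition~\ref{prop:gap} is a theorem of Gower~\cite{gower}: the rank of a nonzero Euclidean distance matrix $M$ exceeds the dimension of the point configuration by one or two, according to whether $\one^\top M^-\one$ is nonzero or zero, where $M^-$ is a generalized inverse. A related correction term, the missing dimension, appears in the rank formulas of Ahlswede and Cai~\cite{ahlswede}. Section~\ref{sec:entropy} borrows from work on the entanglement of superpositions~\cite{linden,gour} the idea that components which are orthogonal on one side give a mixture on the other.

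\section{Setting and notation}\label{sec:setup}

A game is a function $v$ from the subsets of $[N]=\{1,\dots,N\}$ to a field, with $v(\varnothing)$ arbitrary. The Harsanyi dividend~\cite{harsanyi} of a coalition $U$ is
\begin{equation}\label{eq:dividend}
d_U=\sum_{X\subseteq U}(-1)^{|U\setminus X|}\,v(X).
\end{equation}
A cut is a partition $[N]=L\sqcup R$ into nonempty parts. Its \emph{unfolding} and its \emph{cross-cut dividend matrix} are
\[
V=\bigl(v(A\cup B)\bigr)_{A\subseteq L,\;B\subseteq R},
\qquad
C=\bigl(d_{S\cup T}\bigr)_{\varnothing\ne S\subseteq L,\;\varnothing\ne T\subseteq R},
\]
and its cut rank is $\chi=\rank V$. These are $V_{(L|R)}$, $C_{(L|R)}$ and $\chi_{(L|R)}$ in~\cite{katar}. We write $\one$ for an all-ones column vector.

\section{Exact cut rank}\label{sec:exact}

\begin{theorem}[Katar]\label{thm:exact}
Over any field, every game and every cut satisfy
\[
\rank C\;\le\;\chi\;\le\;\rank C+2 .
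\]
\end{theorem}

\begin{proof}
For a function $f$ on the subsets of $L$, or of $R$, let $\Delta f$ list its dividends on nonempty sets:
\[
(\Delta f)(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(A)\qquad(S\ne\varnothing).
\]
If $\Delta f=0$, each $f(S)$ with $S\ne\varnothing$ is a signed sum of values on smaller sets, so $f(\varnothing)$ determines $f$. Hence $\dim\ker\Delta\le1$, and by rank--nullity, applying $\Delta$ to all columns of a matrix, or to all rows, lowers the dimension of their span by $0$ or $1$. Apply it to the columns of $V$ and then to the rows of the result. By~\eqref{eq:dividend} the entry $(S,T)$ becomes
\[
\sum_{B\subseteq T}(-1)^{|T\setminus B|}\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,v(A\cup B)=d_{S\cup T}.
\]
So we have reached $C$, and the rank has dropped by $0$, $1$ or $2$.
\end{proof}

\begin{remark}[Sharpness]
At every cut, the indicator game of the grand coalition, the constant game $v=1$ and the game $v(X)=|X|$ have $(\chi,\rank C)=(1,1)$, $(1,0)$ and $(2,0)$, respectively.
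\end{remark}

The proof also shows when each drop occurs. Call a matrix a \emph{contrast matrix} if its kernel is the span of $\one$. The matrix of $\Delta$ is one, because its kernel has dimension at most one and $(\Delta\one)(S)=(1-1)^{|S|}=0$.

\begin{proposition}[The gap]\label{prop:gap}
Put $\delta_1=1$ if $Vy=\one$ has a solution, and $\delta_2=1$ if $x^\top V=\one^\top$ has a solution with $x^\top\one=0$. Otherwise let the respective $\delta_i$ be $0$. Then all contrast matrices $P,Q$ of compatible sizes satisfy
\[
\rank\bigl(PVQ^\top\bigr)=\chi-\delta_1-\delta_2 .
\]
In particular $\chi=\rank C+\delta_1+\delta_2$.
\end{proposition}

\begin{proof}
By rank--nullity, passing from $V$ to $PV$ lowers the rank by one if $\one$ is in the column space of $V$, and by zero otherwise. This drop is $\delta_1$. The rows of $P$ span the annihilator of $\ker P$, so the row space of $PV$ is $\{x^\top V:x^\top\one=0\}$. Passing to $PVQ^\top$ lowers the rank by one if this space contains $\one^\top$, and by zero otherwise. This drop is $\delta_2$. Taking $P$ and $Q$ to be the matrices of $\Delta$ gives $PVQ^\top=C$.
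\end{proof}

\section{Fourier basis and interaction indices}\label{sec:fourier}

From now on games are real. The orthonormal Fourier coefficient~\cite{odonnell} and the Banzhaf interaction index~\cite{grabisch} of a coalition $U$ are
\[
F_U=2^{-N/2}\sum_{X\subseteq[N]}(-1)^{|U\cap X|}v(X),
\qquad
I_{\mathrm B}(U)=2^{|U|-N}\sum_{X\subseteq[N]}(-1)^{|U\setminus X|}v(X).
\]
Define three matrices, indexed like $C$ by nonempty $S\subseteq L$ and $T\subseteq R$:
\[
\Cx_{S,T}=F_{S\cup T},\qquad
B^\times_{S,T}=I_{\mathrm B}(S\cup T),\qquad
W_{S,T}=v(S\cup T)-v(S)-v(T)+v(\varnothing).
\]
An entry of $W$ is the gain from merging $S$ and $T$, and it needs only four values of the game.

\begin{corollary}[Equal cross-cut ranks]\label{cor:equal}
At every cut, $\rank C=\rank\Cx=\rank B^\times=\rank W$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:gap} it suffices to write each matrix as $PVQ^\top$ with contrast matrices $P$ and $Q$. We give $P$, and $Q$ is defined in the same way on $R$.

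For $\Cx$ take $P=E_L$, where $(E_L)_{S,A}=2^{-|L|/2}(-1)^{|S\cap A|}$ for $S\ne\varnothing$. Its rows are the nonconstant normalized Walsh characters. Together with $u_L=2^{-|L|/2}\one$ they form an orthonormal basis, so
\begin{equation}\label{eq:proj}
E_L^\top E_L=I-u_Lu_L^\top ,
\end{equation}
and $E_L$ is a contrast matrix. For $B^\times$ multiply row $S$ of $E_L$ by $(-2)^{|S|}2^{-|L|/2}$, as in~\cite[Corollary~3.1]{katar}. This gives the entries $2^{|S|-|L|}(-1)^{|S\setminus A|}$ and keeps the kernel. For $W$ take $(Pf)(S)=f(S)-f(\varnothing)$.
\end{proof}

\section{R\'enyi entropies of the value tensor}\label{sec:entropy}

Assume $\Cx\ne0$. Let $\bar V$ be $V$ with the mean of its entries subtracted from each entry, and let $\lambda_k$ be the singular values of $\bar V/\nrm{\bar V}_F$, where $\nrm{\cdot}_F$ is the Frobenius norm. Following~\cite{katar}, put
\[
S^{(\alpha)}=\frac1{1-\alpha}\ln\sum_k\lambda_k^{2\alpha},\qquad
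S^{(1)}=-\sum_k\lambda_k^2\ln\lambda_k^2,\qquad
\gamma=\frac{\nrm{\Cx}_F^2}{\nrm{\bar V}_F^2}.
\]
Let $\mu$ be the vector of squared singular values of $\Cx/\nrm{\Cx}_F$, and let $H(\mu)=-\sum_k\mu_k\ln\mu_k$. Problem~1 of~\cite{katar} asks whether~\eqref{eq:vn} below is true, and which function of the spectrum of $\Cx$ bounds $S^{(\alpha)}$ on both sides when $\alpha>1$.

We use two published inequalities. For positive semidefinite $M,M'$ and $1\le\alpha<\infty$, the Schatten norm $\nrm M_\alpha=(\operatorname{tr}M^\alpha)^{1/\alpha}$ satisfies
\begin{equation}\label{eq:schatten}
\nrm M_\alpha^\alpha+\nrm{M'}_\alpha^\alpha\;\le\;\nrm{M+M'}_\alpha^\alpha\;\le\;\bigl(\nrm M_\alpha+\nrm{M'}_\alpha\bigr)^\alpha .
\end{equation}
The first is McCarthy's inequality~\cite{mccarthy} and the second is the triangle inequality~\cite{horn}.

\begin{theorem}[Two-sided entropy bounds]\label{thm:renyi}
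For $1<\alpha<\infty$,
\begin{equation}\label{eq:renyi}
0\;\le\;S^{(\alpha)}-\frac{\alpha}{1-\alpha}\ln\bigl(1-\gamma+\gamma\nrm\mu_\alpha\bigr)\;\le\;\ln3 .
\end{equation}
Moreover,
\begin{equation}\label{eq:vn}
0\;\le\;S^{(1)}-\gamma H(\mu)\;\le\;\ln3 .
\end{equation}
\end{theorem}

\begin{proof}
Scale $v$ so that $\nrm{\bar V}_F=1$, and again treat one side at a time. Put $G=E_L\bar V$. Since $E_L\one=0$, we have $\Cx=GE_R^\top$. With $a=\bar V^\top u_L$ and $b=Gu_R$, identity~\eqref{eq:proj} and its analogue for $R$ give
\[
\bar V^\top\bar V=G^\top G+aa^\top,\qquad GG^\top=\Cx(\Cx)^\top+bb^\top .
\]
Let $p=a^\top a$, $q=b^\top b$ and $r=\gamma\nrm\mu_\alpha$. These are the Schatten norms of $aa^\top$, $bb^\top$ and $\Cx(\Cx)^\top$, and taking traces shows that $p+q=1-\gamma$. Because $\nrm{G^\top G}_\alpha=\nrm{GG^\top}_\alpha$, two applications of~\eqref{eq:schatten} yield
\[
p^\alpha+q^\alpha+r^\alpha\;\le\;\sum_k\lambda_k^{2\alpha}\;\le\;(p+q+r)^\alpha .
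\]
By convexity the left side is at least $3^{1-\alpha}(p+q+r)^\alpha$. Taking logarithms and dividing by $1-\alpha<0$ proves~\eqref{eq:renyi}. As $\alpha\downarrow1$ we have $S^{(\alpha)}\to S^{(1)}$ and $\nrm\mu_\alpha=1-(\alpha-1)H(\mu)+o(\alpha-1)$, which gives~\eqref{eq:vn}.
\end{proof}

\begin{remark}[Sharpness]
Let $\omega_U(X)=(-1)^{|U\cap X|}$, and take distinct $i,i'\in L$ and distinct $j,j'\in R$. For the games $\omega_{\{i,j\}}$ and $\omega_{\{i,j\}}+\omega_{\{i'\}}+\omega_{\{j'\}}$ the matrix $\Cx$ has rank one, so the subtracted terms in~\eqref{eq:renyi} and~\eqref{eq:vn} vanish. By orthogonality of the characters, the first unfolding has one nonzero singular value and the second has three equal ones. Their entropies are $0$ and $\ln3$, so both ends are attained.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{What the proof removes}
Table~\ref{tab:compare} lists the steps of the two proofs of Theorem~\ref{thm:exact}. The earlier proof could be trimmed by using triangularity or interpolation in place of Kronecker products, and by deleting a row and a column in place of the block decomposition. It would still need one argument for $\chi=\rank D$ and another to pass from $D$ to $C$. Here a single bound on a kernel does both jobs. It also explains the constant two: a constant function can be lost once on each side of the cut. Only this kernel matters, which is why Corollary~\ref{cor:equal} needs no conversion formulas between dividends and the other indices.

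\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of Theorem~\ref{thm:exact}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
step & Lemma~1 and Theorem~1 of~\cite{katar} & this paper\\
\midrule
starting point & M\"obius inversion formula & definition~\eqref{eq:dividend}\\
factorization & Kronecker product over $N$ players, then unfolding & one sum split over $L$ and $R$\\
key property & Kronecker powers are invertible, so $\chi=\rank D$ & $\dim\ker\Delta\le1$\\
lower bound & $C$ is a submatrix of $D$ & rank--nullity\\
upper bound & three-term decomposition of $D$ and subadditivity & the same step\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Limitations}
Katar's proof is already short and elementary, so the saving is small in absolute terms. Both proofs rest on the triangular form of~\eqref{eq:dividend}, which enters ours as the statement that $f(\varnothing)$ determines an element of $\ker\Delta$. We have not reproved the other results of~\cite{katar}. In particular, the Kronecker factorization remains the natural source of the golden-ratio constants in its bounds on numerical rank. Corollary~\ref{cor:equal} concerns exact ranks only, since the four matrices generally have different singular values.

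\end{document}
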